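# A Short Stability Proof for Fast Switching in Mixed-Integer Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Makarow and Kirches that relaxed model predictive control, followed by sum-up rounding on a sufficiently fine grid, is practically asymptotically stable. The setting is theirs: stabilizing terminal conditions on a level set, a vector field that is Lipschitz continuous and bounded along the trajectories involved, and a prediction model consistent with the oversampling grid. Recursive feasibility, invariance, and cost decay all follow from one inequality, which we obtain from a single convergent subsequence. A scalar recursion bounds the rounding error. The proof needs no Lyapunov theorem, no prior robustness or approximation result, and no differentiability assumption. An example shows that model consistency cannot be omitted.

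**Index Terms.** Model Predictive Control, Sum-Up Rounding, Inherent Robustness, Practical Asymptotic Stability.

## I. Introduction

Model predictive control (MPC) with a finite control set leads to a combinatorial problem at every sampling instant. The integer approximation framework of Sager et al. [2] avoids this problem by optimizing over convex multipliers and then applying sum-up rounding (SUR). Makarow and Kirches [1] use this framework in closed loop. Their main result [1, Thm. 4.2] states that sufficiently fast switching steers the state into any prescribed positive level set of the optimal value function and keeps it there.

The proof in [1] draws on several theories. It starts from the nominal Lyapunov theorem of MPC and the lower semicontinuity of the value function. Following Allan et al. [3], it derives four perturbation bounds by composing and inverting comparison functions. It then constructs a further comparison function in order to apply a practical Lyapunov theorem from [4]. The rounding error is handled by importing the state approximation theorem of [2] and the tight SUR bound of [5].

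We keep the division into a robustness statement and a rounding estimate, but prove both directly. Several ideas are borrowed. Shifting the control sequence is the standard argument surveyed in [6]. The authors in [3], [7], [8] exploit that the shifted sequence leaves slack in the terminal constraint and that its cost depends continuously on the state. Their work is closest to our robustness argument. Proving robustness through convergent subsequences is familiar from hybrid systems theory [9].

On the rounding side, a SUR bound that is linear in the number of controls already appears in [2]. Our error variable is a discrete form of the near-identity transformation of averaging theory [10, Chap. 10], and it plays the role of the integration by parts in [2]. Manns and Kirches [11] showed that open-loop convergence of SUR does not require differentiability. Recently, Wang et al. [12] gave a short practical stability proof for suboptimal MPC. It assumes feasible inputs, quadratic cost bounds, and an exact model, so it does not cover the state error caused by rounding.

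*Contributions.* Section II states the setting of [1]. In Section III, we replace the nominal stability analysis and the four perturbation bounds by one inequality. Section IV bounds the rounding error and deduces the theorem, under the consistency and regularity conditions on which [1] also relies. Section V shows by example that the consistency identity, which [1] states as a property of the model, is a genuine hypothesis. The two propositions are proved in the Appendix without using any of the cited results.

*Notation.* The Euclidean norm and the sum norm are $\|\cdot\|$ and $\|\cdot\|_1$. The closed ball of radius $r$ about the origin is $\mathcal B_r$, and $\mathbf 1^i$ is the $i$th unit vector. We write $\mathrm{lev}_c J:=\{x\mid J(x)\le c\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning [4].

## II. Problem Formulation

Consider the system $\dot x=f(x,v)$ on $X:=\mathbb R^{n_x}$ with continuous $f$ and finite control set $\Omega=\{v^1,\dots,v^q\}$. As in [1], the state $f_h(x,v^i)$ reached from $x$ after time $h$ under the constant control $v^i$ is taken to be well defined.

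### A. Partial Outer Convexification

Let $\mathbb U:=\{u\in[0,1]^q\mid \sum_i u_i=1\}$. Define the matrices $G(x)$ and $F_h(x)$ by

$$G(x)u:=\sum_{i=1}^q f(x,v^i)\,u_i,\qquad F_h(x)u:=\sum_{i=1}^q f_h(x,v^i)\,u_i .$$

The multiplier $u=\mathbf 1^i$ selects the control $v^i$.

### B. Relaxed Optimal Control Problem

Fix a sampling time $\Delta t>0$, a horizon $N\ge1$, and a continuous prediction model $g:X\times\mathbb U\to X$. The choice in [1] is $g(x,u)=F_{\Delta t}(x)u$. For $\mathbf u=[u_0,\dots,u_{N-1}]\in\mathbb U^N$, let $\varphi(k,x,\mathbf u)$ be the state predicted by $g$ after $k$ steps from $x$.

Given continuous, nonnegative costs $\ell_x$, $\ell_u$, and $J_{\mathrm f}$, put $\ell(x,u):=\ell_x(x)+\ell_u(u)$ and

$$J_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell\big(\varphi(k,x,\mathbf u),u_k\big)+J_{\mathrm f}\big(\varphi(N,x,\mathbf u)\big).$$

Both $\varphi(k,\cdot,\cdot)$ and $J_N$ are continuous. The terminal set is $\mathbb X_{\mathrm f}:=\mathrm{lev}_cJ_{\mathrm f}$ with $c>0$. A sequence $\mathbf u$ is *admissible* at $x$ if $\varphi(N,x,\mathbf u)\in\mathbb X_{\mathrm f}$, and $\mathcal X_N$ is the set of states that have an admissible sequence.

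For $x\in\mathcal X_N$, let $V_N(x)$ be the minimum of $J_N(x,\cdot)$ over the compact set of admissible sequences. Let $\mathbf u^*(x)$ be any minimizer, and define the control law $\mu(x):=u_0^*(x)$. Outside $\mathcal X_N$ we set $V_N:=\infty$, so a finite bound on $V_N$ includes feasibility.

**Assumption 1** (Steady State). There is a $u_{\mathrm f}\in\mathbb U$ with $g(0,u_{\mathrm f})=0$ and $\ell(0,u_{\mathrm f})=J_{\mathrm f}(0)=0$.

**Assumption 2** (Stage Cost). There is an $\alpha\in\mathcal K_\infty$ with $\alpha(\|x\|)\le\ell_x(x)$ for all $x\in\mathcal X_N$.

**Assumption 3** (Terminal Control Law). For every $x\in\mathbb X_{\mathrm f}$, there is a $\mu_{\mathrm f}(x)\in\mathbb U$ with

$$J_{\mathrm f}\big(g(x,\mu_{\mathrm f}(x))\big)\le J_{\mathrm f}(x)-\ell(x,\mu_{\mathrm f}(x)).\tag{1}$$

These are the parts of [1, Assumptions 1–4] that we need. Applying $\mu_{\mathrm f}$ repeatedly shows that $\mathbb X_{\mathrm f}\subseteq\mathcal X_N$.

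### C. Temporal Oversampling

Let $\delta t:=\Delta t/N_{\mathrm{os}}$ with $N_{\mathrm{os}}\in\mathbb N$. A sequence $\boldsymbol\omega\in\mathbb U^{N_{\mathrm{os}}}$ generates the states

$$\psi(0,x,\boldsymbol\omega):=x,\qquad \psi(m+1,x,\boldsymbol\omega):=F_{\delta t}\big(\psi(m,x,\boldsymbol\omega)\big)\,\omega_m .$$

If every $\omega_m$ is a unit vector, these are exact samples of the switched system.

**Assumption 4** (Model Consistency). One of the following holds.

(a) We have $g(x,u)=F_{\Delta t}(x)u$ and, for all $x$, $u$, and $N_{\mathrm{os}}$,

$$\psi(N_{\mathrm{os}},x,[u,\dots,u])=F_{\Delta t}(x)u.\tag{2}$$

(b) We have $g(x,u)=\xi(\Delta t)$, where $\xi$ is the solution of the relaxed system

$$\dot\xi=G(\xi)u,\qquad \xi(0)=x.\tag{3}$$

Case (a) is the setting of [1], where (2) is stated in Section II-D. Case (b) is the usual relaxation of [2]. We include it because the same proof covers it.

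## III. Practical Set-Point Stabilization

Fix $0<\kappa<\rho<\infty$, and write $\mathcal Y:=\mathrm{lev}_\rho V_N$ and $\mathcal P:=\mathrm{lev}_\kappa V_N$. Let $\boldsymbol\omega_\mu(x)$ be the sequence of unit vectors obtained by rounding $\mu(x)$, see Section IV. The integer feasible closed loop is

$$\check x_{n+1}=\psi\big(N_{\mathrm{os}},\check x_n,\boldsymbol\omega_\mu(\check x_n)\big).\tag{4}$$

Following [1], [4], the origin is *$\mathcal P$-practically asymptotically stable* in a positive invariant set $\mathcal Y$ if some $\beta\in\mathcal{KL}$ satisfies

$$\|\check x_n\|\le\beta(\|\check x_0\|,n)\quad\text{whenever }\check x_0\in\mathcal Y\text{ and }\check x_n\notin\mathcal P.\tag{5}$$

The next proposition contains all that we need to know about the controller. It requires continuity of neither $V_N$ nor $\mu$.

**Proposition 3.1** (Perturbed Cost Decay). Suppose Assumptions 1–3 hold. Then $\mathcal B_r\subseteq\mathcal P\subseteq\mathcal Y\subseteq\mathcal B_R$ for some $r,R>0$. Moreover, there is a $\gamma>0$ such that

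$$V_N(x')\le\max\{\kappa,\;V_N(x)-\gamma\}\tag{6}$$

for all $x\in\mathcal Y$ and all $x'\in X$ with $\|x'-g(x,\mu(x))\|\le\gamma$.

## IV. Control Input Rounding

*Sum-Up Rounding.* Let $x\in\mathcal Y$ and $u:=\mu(x)$. Starting from $d_0:=0$, SUR generates $\boldsymbol\omega_\mu(x)=[\omega_0,\dots,\omega_{N_{\mathrm{os}}-1}]$ by

$$\omega_m:=\mathbf 1^{i_m},\quad i_m\in\arg\max_i\,(d_m+u)_i,\quad d_{m+1}:=d_m+u-\omega_m,\tag{7}$$

with any rule for ties. This is the scheme [1, (27)–(29)], which selects a largest entry of $\delta t\,(d_m+u)$.

We compare the *rounded states* $z_m:=\psi(m,x,\boldsymbol\omega_\mu(x))$ with the *nominal states* $y_m$, for $0\le m\le N_{\mathrm{os}}$. In case (a) of Assumption 4, we set $y_m:=\psi(m,x,[u,\dots,u])$. In case (b), we set $y_m:=\xi(m\,\delta t)$. In both cases, $y_0=x$ and $y_{N_{\mathrm{os}}}=g(x,u)$.

**Assumption 5** (Lipschitz Continuity and Boundedness). There are $L,M,h_0>0$ and a set $D\subseteq X$ on which every $f(\cdot,v^i)$ is $L$-Lipschitz and bounded in norm by $M$. For all $x\in\mathcal Y$ and $\delta t\le h_0$, the set $D$ contains the states $z_m$, $y_m$ and the solution arcs that generate them.

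This is how [1, Assumptions 5 and 7] are used, with $D$ equal to the continuous-time feasible set $\mathcal X_{t_{\mathrm f}}$ of [1]. The containment is tacit there, since [1, Prop. 4.1] applies $L$ and $M$ along the trajectories that it compares. Remark 2 in the Appendix shows that a suitable $D$ always exists for locally Lipschitz fields whose relaxed solutions have no finite escape time. We do not use the differentiability condition [1, Assumption 6].

**Proposition 4.1** (State Approximation). Suppose Assumptions 4 and 5 hold, and let $K:=(4q+1)M\mathrm e^{L\Delta t}$. For all $x\in\mathcal Y$ and $\delta t\le h_0$, SUR yields

$$\big\|\psi(N_{\mathrm{os}},x,\boldsymbol\omega_\mu(x))-g(x,\mu(x))\big\|\le K\,\delta t .$$

We can now prove [1, Thm. 4.2].

**Theorem 4.2** (Fast Switching). Suppose Assumptions 1–5 hold and $\boldsymbol\omega_\mu$ is given by (7). For every $\kappa\in(0,\rho)$, there is a $\delta t_{\max}>0$ such that the following holds whenever $\delta t=\Delta t/N_{\mathrm{os}}\le\delta t_{\max}$. The sets $\mathcal Y=\mathrm{lev}_\rho V_N$ and $\mathcal P=\mathrm{lev}_\kappa V_N$ are positive invariant for system (4), and the origin is $\mathcal P$-practically asymptotically stable in $\mathcal Y$.

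*Proof.* Let $\delta t_{\max}:=\min\{h_0,\gamma/K\}$. By Propositions 3.1 and 4.1, $\check x_n\in\mathcal Y$ implies

$$V_N(\check x_{n+1})\le\max\{\kappa,\;V_N(\check x_n)-\gamma\}.$$

Hence $\mathcal Y$ and $\mathcal P$ are positive invariant.

Let $\check x_0\in\mathcal Y$ and $\check x_n\notin\mathcal P$. Then none of $\check x_0,\dots,\check x_n$ lies in $\mathcal P$. Each of the first $n$ steps therefore lowers $V_N$ by at least $\gamma$, so $\gamma n\le\rho$. Since also $\|\check x_0\|>r$, we obtain

$$\|\check x_n\|\le R\le\frac Rr\,\|\check x_0\|\,\mathrm e^{\rho-\gamma n}.$$

This is (5) with the $\mathcal{KL}$ function $\beta(s,n):=(R/r)\,s\,\mathrm e^{\rho-\gamma n}$. ∎

**Remark 1** (Constants). The theorem, here and in [1], asserts the existence of a step width, and we make no attempt to optimize it. The proof in [1] expresses its margin $\gamma$ through comparison functions, whereas ours comes from compactness. The tight bound of [5] also gives a better dependence on $q$ than our $K$.

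## V. Analytical Example

Identity (2) holds for $f(x,v)=Ax+b(v)$, but not for every system. We show that the theorem can fail for $g(x,u)=F_{\Delta t}(x)u$ if (2) is omitted. The proof of Theorem 4.2 does not depend on this section.

Let $S$ be the rotation of $\mathbb R^2$ by a right angle. Let $\theta$ be smooth, equal to $1$ on $[0,1]$, and equal to $0$ on $[2,\infty)$. Consider

$$f(x,v)=v\,\theta(\|x\|)\,Sx-(1-v^2)\,x,\qquad v\in[-1,1],$$

with $\Omega=\{-1,1\}$, $\Delta t=\pi/2$, and $N=c=\rho=1$. Choose $\ell_x(x)=J_{\mathrm f}(x)=\|x\|^2$, $u_{\mathrm f}=(\tfrac12,\tfrac12)$, and $\ell_u(u)=\|u-u_{\mathrm f}\|_1$. This $\ell_u$ is [1, (13)] for the input cost $v^2$.

On $\mathcal B_1$ we have $f_{\Delta t}(x,\pm1)=\pm Sx$, and hence $F_{\Delta t}(x)u_{\mathrm f}=0$. Thus Assumptions 1–3 hold with $\mu_{\mathrm f}\equiv u_{\mathrm f}$, and $V_N(x)=\|x\|^2$ on $\mathcal Y=\mathcal B_1$.

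The set $\mathcal X_{t_{\mathrm f}}$ consists of the states that some constant $v\in[-1,1]$ steers into $\mathcal B_1$ in time $\Delta t$. It is the disc of radius $\mathrm e^{\pi/2}$, which is compact, convex, and positive invariant, and it contains $\mathcal X_N\subseteq\mathcal B_2$. Since $f$ is smooth, our Assumption 5 and all seven numbered assumptions of [1] hold.

However, both controls in $\Omega$ preserve $\|x\|$. A trajectory that starts on the unit circle stays there under any switching, so (5) fails for every $\kappa<1$ and every $\delta t$. Accordingly, (2) is violated: for $x\in\mathcal B_1$, $u=u_{\mathrm f}$, and $N_{\mathrm{os}}=2$, its two sides are $x/2$ and $0$.

## VI. Conclusion

We have proved the fast switching theorem of [1] from one compactness argument and one scalar recursion. Inequality (6) provides feasibility, both invariance properties, and the cost decay at once, and the $\mathcal{KL}$ bound can be read off from it. The result requires a consistent prediction model. For systems that violate (2), it applies to a controller designed for the flow of the relaxed system (3), provided that the remaining assumptions hold for that model.

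## Appendix

### A. Proof of Proposition 3.1

Suppose that $p\in X$ and $\mathbf w\in\mathbb U^N$ satisfy $J_{\mathrm f}(\varphi(N,p,\mathbf w))<c$. By continuity, $\mathbf w$ is admissible at all states near $p$, so

$$p_j\to p\quad\Longrightarrow\quad\limsup_j V_N(p_j)\le J_N(p,\mathbf w).\tag{8}$$

Taking $p=0$ and $\mathbf w=[u_{\mathrm f},\dots,u_{\mathrm f}]$ gives

$$p_j\to0\quad\Longrightarrow\quad V_N(p_j)\to0.\tag{9}$$

Hence $\mathcal P$ contains a ball $\mathcal B_r$. The set $\mathcal Y$ is bounded because $\alpha(\|x\|)\le\ell_x(x)\le V_N(x)\le\rho$ on it.

Suppose now that no $\gamma>0$ satisfies (6). Then, for every $j\in\mathbb N$, there are $x_j\in\mathcal Y$ and $x_j'\in X$ with

$$\|x_j'-g(x_j,\mu(x_j))\|\le\tfrac1j,\qquad V_N(x_j')>\max\{\kappa,\,V_N(x_j)-\tfrac1j\}.\tag{10}$$

Pass to a subsequence along which $(x_j,\mathbf u^*(x_j))\to(x,\mathbf u)$. By continuity,

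$$V_N(x_j)\to a:=J_N(x,\mathbf u),\qquad x_j'\to p:=g(x,u_0).$$

The end point $z:=\varphi(N,x,\mathbf u)$ lies in the closed set $\mathbb X_{\mathrm f}$, so $x\in\mathcal X_N$.

Let $\mathbf w:=[u_1,\dots,u_{N-1},\mu_{\mathrm f}(z)]$. Inequality (1) at $z$ gives

$$J_N(p,\mathbf w)\le a-\ell_x(x),\qquad J_{\mathrm f}(\varphi(N,p,\mathbf w))\le J_{\mathrm f}(z)-\ell_x(z)<c .$$

The last inequality is strict because $\ell_x(z)>0$ if $z\ne0$, and $J_{\mathrm f}(z)=0$ if $z=0$. Thus (8) applies, and together with (10) it yields

$$\max\{\kappa,a\}\le\limsup_jV_N(x_j')\le a-\ell_x(x).$$

This forces $a\ge\kappa$ and $\ell_x(x)=0$. Hence $x=0$ by Assumption 2. But then $a=0$ by (9), a contradiction. ∎

### B. Proof of Proposition 4.1

Write $h:=\delta t$ and $u:=\mu(x)$.

**1) Rounding Error.** The entries of $d_m$ sum to zero, and by induction they all exceed $-1$. Indeed, the entries of $d_m+u$ sum to one, so the entry from which (7) subtracts $1$ is positive, and no other entry decreases. Consequently, $\|d_m\|_1\le2q$.

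**2) Single Steps.** For $p,p'\in D$ and $w\in\mathbb R^q$, Assumption 5 gives

$$\|G(p)w\|\le M\|w\|_1,\qquad\|(G(p)-G(p'))w\|\le L\|p-p'\|\,\|w\|_1 .$$

An arc in $D$ that starts at $p$ with a constant multiplier $w\in\mathbb U$ moves by at most $Mt$ in time $t$. At time $h$, it is therefore within $LMh^2/2$ of $p+hG(p)w$. Both bounds are preserved under convex combinations of arcs from $p$. Hence $\|y_{m+1}-y_m\|\le Mh$ and

$$z_{m+1}=z_m+hG(z_m)\omega_m+r_m,\qquad y_{m+1}=y_m+hG(y_m)u+s_m,$$

where $\|r_m\|,\|s_m\|\le LMh^2/2$.

**3) Error Recursion.** Define $e_m:=z_m-y_m+hG(y_m)d_m$. Then $e_0=0$ and $\|z_m-y_m\|\le\|e_m\|+2qMh$. Since $d_m+u=d_{m+1}+\omega_m$,

$$e_{m+1}=e_m+h\big(G(z_m)-G(y_m)\big)\omega_m+h\big(G(y_{m+1})-G(y_m)\big)d_{m+1}+r_m-s_m .$$

Taking norms gives

$$\|e_{m+1}\|\le\|e_m\|+Lh\big(\|e_m\|+2qMh\big)+2qLMh^2+LMh^2 .$$

With $b:=(4q+1)Mh$, this reads $\|e_{m+1}\|+b\le(1+Lh)(\|e_m\|+b)$. Therefore

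$$\|z_m-y_m\|\le\|e_m\|+b\le(1+Lh)^m\,b\le Kh\tag{11}$$

for all $m\le N_{\mathrm{os}}$. The case $m=N_{\mathrm{os}}$ is the claim. ∎

**Remark 2** (Locally Lipschitz Fields). Suppose that Assumption 2 holds, that every $f(\cdot,v^i)$ is locally Lipschitz on $X$, and that the solutions of (3) exist on $[0,\Delta t]$ for all $x\in\overline{\mathcal Y}$ and $u\in\mathbb U$. Then Assumption 5 holds automatically.

To see this, note that these solutions fill a compact set, by continuous dependence on $(x,u)$. Let $D$ be its closed $1$-neighborhood, take $L$ and $M$ on $D$, and choose $h_0$ with $(K+M)h_0<1$. Steps 2 and 3 use only $\omega_m\in\mathbb U$ and $\|d_m\|_1\le2q$. With $y_m=\xi(mh)$, they therefore apply both to the SUR sequence and to the constant sequence $\omega_m=u$, for which $d_m=0$.

If the arcs of the first $m$ steps lie in $D$, then (11) holds at index $m$. Arcs that start at $z_m$ have speed at most $M$ while in $D$, so for time $h$ they stay within $(K+M)h<1$ of $y_m$. By induction, all states and arcs lie in $D$.
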